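# Three Layers Give Gradient Descent Infinitely Many Stable Oscillations

Claude

*Autonomous unpublished manuscript*

## Abstract

Nar and Sastry bounded the step size with which gradient descent can converge on a deep linear network. They remarked that the algorithm might oscillate around an unstable minimum even when stable minima exist. We ask which step sizes admit a stable oscillation, and whether the step size limits its magnitude. For networks of width one, the answer changes at depth three. Two layers admit no stable oscillation below the step size bound. With three or more layers, an open and dense set of step sizes in $(0,\infty)$ admits an exponentially stable periodic orbit. A generic step size, in the sense of Baire, admits infinitely many such orbits, and their magnitudes are unbounded. On these orbits the training error is nearly zero most of the time and is interrupted by large spikes. Gradient descent on $(w_1w_2w_3-1)^2$ therefore exhibits the Newhouse phenomenon over the whole range of step sizes.

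## 1 Introduction

A linear network with $L$ layers of width one estimates a number $R\neq0$ by the product $\hat R=w_L\cdots w_1$. Training it on normalized data with step size $\delta$ gives the dynamical system

$$w[n+1]=w[n]-\delta\nabla f(w[n]),\qquad f(w)=\tfrac12(w_L\cdots w_1-R)^2. \tag{1}$$

It was shown in (Nar & Sastry, 2018) that a global minimum can be stable only if

$$\delta\le\delta_*:=\frac{2}{L|R|^{2(L-1)/L}}. \tag{2}$$

Remark 1 of that paper leaves open whether the algorithm can settle into an oscillation around an unstable minimum while other minima are stable.

We call a periodic orbit of period at least two a *stable oscillation* if the Jacobian of its return map has all its eigenvalues inside the unit circle. Such an orbit attracts an open set of initializations. Three examples with $R=1$ illustrate the question.

**Example 1. A stable oscillation above the bound.** For $L=2$, equal weights follow $w\mapsto w-\delta w(w^2-1)$. The minimum loses stability at $\delta_*=1$, and this map has an attracting orbit of period two for $1<\delta<\sqrt5-1$.

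**Example 2. An unstable oscillation below the bound.** For $L=2$ and every $\delta$, the point $w_1=w_2=\sqrt{1+2/\delta}$ changes sign at each step. A small difference between the weights is tripled at each step, so this orbit is unstable.

**Example 3. A step that erases a perturbation.** For $L=3$, one step multiplies $w_1-w_2$ by $1+\delta w_3(w_1w_2w_3-1)$. This factor vanishes at $(\sqrt\delta/2,\sqrt\delta/2,2/\delta)$, however small $\delta$ is. For $L=2$ and equal weights, the corresponding factor is at least $1-\delta$.

The first two examples suggest that stable oscillations occur only in a window of step sizes above $\delta_*$. The third shows a source of contraction that comes with depth. We prove that such contraction can be built into periodic orbits in every range of step sizes.

### 1.1 Our contributions

For every $L\ge3$ and $R\neq0$, we prove the following.

1. Stable oscillations exist for an open and dense set of step sizes. This set contains arbitrarily small step sizes, which settles the possibility raised by Nar and Sastry. It also contains arbitrarily large ones.
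2. For a generic step size, infinitely many stable oscillations coexist, and the estimate $\hat R$ is unbounded on their union.
3. The oscillations can be chosen so that the training error is arbitrarily small at all but an arbitrarily small fraction of the iterations.

### 1.2 Related work

Stable cycles beyond the stability threshold of factorization problems were studied in (Chen & Bruna, 2023) and (Ghosh et al., 2025). The transition to chaos in one-dimensional reductions was analyzed in (Chen et al., 2024) and, for balanced networks of arbitrary depth, in (Hofmann, 2026).

The closest global result is in (Liang & Montúfar, 2025). For two layers, a scalar target and $\delta|R|<1$, they show that the region of convergence agrees with an ellipsoid up to a null set. They also obtain positive entropy and periodic orbits of every period. At width one, none of these orbits is a stable oscillation (Proposition 1).

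For logistic regression, stable cycles below the local stability threshold were constructed in (Meng et al., 2024) by designing the data. That loss has a Lipschitz gradient, so on fixed data the cycles disappear when the step size is small.

The coexistence of infinitely many attracting periodic orbits was discovered in (Newhouse, 1974; 1979) and established for one-parameter families in (Robinson, 1983). We borrow two ideas from that theory: dissipative tangencies create attracting orbits, and a Baire argument accumulates them. Our description of orbit segments is the cross form of (Shilnikov, 1967). Our transitions between minima are analogous to the scattering maps of (Delshams et al., 2008). We prove the versions that we need.

The **main differences** from these works are as follows.

1. The loss is fixed and only the step size varies. The stable orbits are not confined to a window above (2).
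2. We obtain infinitely many attracting cycles at one step size. We know of no earlier result of this kind for training a neural network.
3. Newhouse's theory starts from a dissipative tangency and gives intervals of nearby parameters. Here both the dissipation and the tangency are constructed in every interval of step sizes, without numerical computation.

## 2 Two layers have no stable oscillation below the step size bound

**Proposition 1.** *If $L=2$ and $\delta<\delta_*=1/|R|$, then system (1) has no stable oscillation.*

The proof is a short consequence of the invariant ellipse found in (Liang & Montúfar, 2025). We include it to show that the assumption on the depth in the next section is necessary.

## 3 Deeper networks have stable oscillations in every range of step sizes

**Theorem 1.** *Let $L\ge3$, $R\ne0$ and $0<\eta<1$. For an open and dense set of step sizes $\delta\in(0,\infty)$, system (1) has a stable oscillation such that*

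1. *$f>1/\eta$ at some point of the orbit, and*
2. *$f<\eta$ at more than a fraction $1-\eta$ of the points of the orbit.*

**Remark 1.** When $\delta<\delta_*$, the balanced global minima are stable and coexist with these oscillations. The orbits we construct spend most of their time close to other global minima, which are highly unbalanced and unstable. This is the situation that Nar and Sastry described.

A set is *residual* if it contains a countable intersection of open and dense sets. A residual set meets every interval in uncountably many points.

**Corollary 1.** *Let $L\ge3$ and $R\neq0$. For a residual set of step sizes in $(0,\infty)$, system (1) has infinitely many stable oscillations, and $|\hat R|$ is unbounded on their union. If the initialization has an everywhere positive density, each of them attracts the algorithm with positive probability.*

**Remark 2.** Corollary 2 of (Nar & Sastry, 2018) gives $|\hat R|\le(2/L\delta)^{L/(2L-2)}$ at a stable minimum. Corollary 1 shows that no bound in terms of $\delta$, $L$ and $R$ holds on stable oscillations. It also shows that there is no threshold above which every step size causes almost sure divergence.

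**Corollary 2.** *The conclusion of Corollary 1 holds for a network of $L\ge3$ diagonal weight matrices with cost $\frac12\|W_L\cdots W_1-R\|_F^2$, where $R$ is any invertible diagonal matrix.*

**Remark 3.** Any finite number of stable oscillations survives a perturbation of the cost that is sufficiently small in $C^2$ on a large ball. A small weight decay is one such perturbation.

## 4 How unstable minima produce stable oscillations

The proof takes place in the invariant plane $w_1=\dots=w_{L-1}$, which contains an unbounded curve of unstable minima. An orbit can leave one of these minima and land on another. One type of excursion makes the minimum slightly flatter, and another makes it much sharper. By combining them and changing the step size slightly, we can connect any two sufficiently sharp minima (Appendix B).

Stability requires three further excursions (Appendix C). The first passes through a point where the Jacobian within the plane is singular. The second passes through a point that erases perturbations normal to the plane, as in Example 3. The third returns to the curve of minima tangentially.

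We close these excursions into periodic orbits one at a time (Appendix D). Each new orbit follows the previous one for many rounds and inherits its contraction. The first orbit contracts area. The second also contracts the normal directions. The tangency then removes the last expanding direction.

## 5 Discussion

The step size restricts the minima at which gradient descent can stop. From depth three on, there is no comparable restriction on its stable oscillations. An arbitrarily long run of small training error can also be part of a stable cycle that contains a large spike.

Our results concern existence. We give no lower bound on the size of the basins or of the individual windows of step sizes, and we expect both to be very small. A residual set can have Lebesgue measure zero, and we do not know whether Corollary 1 holds on a set of positive measure. We also do not treat full weight matrices, which have additional directions that would need to be contracted.

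# Appendix

Changing the sign of $w_L$ if necessary, assume $R>0$. Multiplying the weights by $\delta^{1/(2L-2)}$ turns (1) into gradient descent with step size $1$ and target
$$\lambda=R\,\delta^{L/(2L-2)}.$$
We use $\lambda\in(0,\infty)$ as the parameter. Primes on coordinates denote their values after the map under discussion.

## A Proof of Proposition 1

Here $0<\lambda<1$. Put $r=w_1w_2-\lambda$ and $S=4+\lambda r-w_1^2-w_2^2$. Direct expansion gives
$$w_1'\pm w_2'=(1\mp r)(w_1\pm w_2),\qquad S'=(1+\lambda r+r^2)S.$$
Consider a periodic orbit that is not a fixed point. If it avoids the lines $w_1=\pm w_2$, then $\prod(1+r)=\prod(1-r)=1$ over a period. The weighted AM–GM inequality gives
$$1+\lambda r+r^2=\tfrac{2+\lambda}4(1+r)^2+\tfrac{2-\lambda}4(1-r)^2\ge|1+r|^{1+\lambda/2}|1-r|^{1-\lambda/2},$$
strictly when $r\neq0$. Hence $\prod(1+\lambda r+r^2)>1$, which forces $S=0$ on the orbit. Since $dS\ne0$ on this ellipse, the product is an eigenvalue of the return map.

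On the invariant line $w_1=-w_2$ we have $r<0$, and $\prod(1-r)>1$ is an eigenvalue. On $w_1=w_2$ the map is the cubic $w(1+\lambda-w^2)$. By Fatou's theorem, a polynomial of degree $d\geq2$ has at most $d-1$ attracting cycles in $\mathbb C$ (Milnor, 2006). The fixed points $\pm\sqrt\lambda$ account for both. ∎

## B Proof of Theorem 1: moving between sharp minima

Let $m=L-1\ge2$. On the invariant plane $w_1=\dots=w_m=x$, $w_L=z$, put
$$P=x^mz,\quad c=P(P-\lambda),\quad t_x=\frac c{x^2},\quad t_z=\frac c{z^2},\quad k=\frac{2P-\lambda}{P-\lambda}.$$
Gradient descent on this plane is the polynomial map
$$F(x,z)=(x-c/x,\;z-c/z).$$
On the orthogonal complement of the plane, the Jacobian is multiplication by the scalar
$$\Theta=1+t_x=1+x^{m-2}z(P-\lambda).$$
The determinant $\Delta=\det DF$ has the two expressions
$$\Delta=(1+t_x)(1+t_z)-k\,[mt_x(1+t_z)+t_z(1+t_x)], \tag{3}$$
$$\Delta=J(1-x^{2m})-mx^{2m-2}(2P-\lambda)^2,\qquad J=1+x^{m-2}z\,[(m-1)\lambda-(2m-1)P]. \tag{4}$$

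The involution $\iota(x,z)=(-x,(-1)^mz)$ commutes with $F$ and preserves $P$, $\Delta$ and $\Theta$. An *iterate* means a map $F^n$ or $\iota F^n$. An attracting fixed point of either is an attracting fixed point of $F^{2n}$. We seek such a point for which the product of $|\Theta|$ along the orbit is less than $1$.

Fix a compact interval of parameters in $(0,\infty)$. The estimates in this section are uniform on it, and the maps we construct are analytic in $\lambda$. We often suppress $\lambda$ from the notation.

**Coordinates near the sharp minima.** For $z>0$, set
$$y=x(z/\lambda)^{1/m},\qquad \varepsilon=\kappa z^{-2/m},\qquad \kappa=\lambda^{2/m-2},\qquad\Lambda=2\lambda^{2m}/m.$$
Then $F$ takes the form
$$y'=Q^{1/m}(y-d),\quad \varepsilon'=\varepsilon Q^{-2/m},\quad\text{where}\quad \varepsilon d=y^{m-1}(y^m-1),\quad Q=1-\lambda^{2m}\varepsilon^Lyd. \tag{5}$$
Near $y=1$, the third equation gives $y=1+\varepsilon d/m+\cdots$. At $\varepsilon'=0$, the first two equations have the nondegenerate solution $(d,\varepsilon)=(1-y',0)$. The implicit function theorem gives an inverse branch $\chi$ of $F$, holomorphic for $|y'-1|\le4$ and small $|\varepsilon'|$. It fixes the points with $y'=1$ and satisfies
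$$y-1=-\frac{\varepsilon'}m(y'-1)(1+O(\varepsilon')),\qquad \varepsilon=\varepsilon'+\Lambda\varepsilon'^{L+1}(y'-1)(1+O(\varepsilon')).$$
Put $s=y-1$. The limit
$$h=\lim_{n\to\infty}\varepsilon\circ\chi^n=\varepsilon+\Lambda\varepsilon^{L+1}s\,(1+O(\varepsilon)) \tag{6}$$
is uniform, and hence holomorphic. For small $\bar h$, we use $(s,h)$ as coordinates on $U=\{|s|<3,\ 0<h<\bar h\}$. In these coordinates
$$\chi(s,h)=(\phi(s,h),h),\qquad \phi(s,h)=-\frac hm\,s\,(1+O(h)). \tag{7}$$
We write $\chi^n=(\phi_n,h)$. Then $|\phi_n|\le2^{-n}|s|$, also for complex arguments. The curve $M=\{s=0\}\subset U$ consists of global minima, which become sharper as $h\to0$.

**Links.** A *link* based at $(h_*,\lambda_*)$ consists of an iterate $T$ and real analytic functions $\alpha,\beta$ of $(s',h,\lambda)$, defined near $(0,h_*,\lambda_*)$, such that in the coordinates of $U$
$$T(\alpha(s',h),h)=(s',\beta(s',h)).$$
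Its *transition* is $g(h)=\beta(0,h)$. Differentiating the identity shows that
$$\alpha_{s'}\ne0,\qquad \det DT=\beta_h/\alpha_{s'}. \tag{8}$$
An iterate $(s,h)\mapsto(s',h')$ defines a link at any point where $s'=0$ and $\partial s'/\partial s\neq0$. An inverse branch of an iterate defines one at any point where $s'=0$ and $\partial h/\partial h'\neq0$.

**Lemma 1.** *For small $\bar h$, the following hold.*

*(a) There is an inverse branch $\chi_0$ of $F$ on $\{|s|\le\frac12\}\cap U$, with values near $s=-1$, such that neither partial derivative of $h\circ\chi_0$ vanishes. It defines links with an increasing transition $g_0$, and*
$$g_0^{-1}(h)=h-\Lambda h^{L+1}(1+o(1))\qquad(h\to0).$$

*(b) For all $h\in(0,\bar h)$ there are links, given by a local diffeomorphism, with transition*
$$g_1(h)=\kappa^{1-2L}h^{2L}(1+o(1)).$$
*The largest value of $|P|$ along them tends to infinity as $h\to0$.*

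*(c) For some $z_0$, each open quadrant contains an analytic graph $|x|=v(z)>0$, $|z|>z_0$, that is sent into $M$ by an iterate which is a local diffeomorphism along the graph. Points of the quadrant with $|z|>z_0$ and $t_z\geq1$ satisfy $|x|>v(z)$.*

We call the four graphs in (c) the *gates*.

*Proof.* (a) Solve the third equation of (5) for small positive $y$, so that $y\sim(-\varepsilon d)^{1/(m-1)}$. Use $\nu=\varepsilon'^{1/(m-1)}$ as the small parameter and $(d,\varepsilon/\varepsilon')$ as the unknowns. At $\nu=0$ the solution $(-y',1)$ is nondegenerate. It continues analytically for $|y'-1|\le3/4$, with $y=O(\nu)$ and $\varepsilon=\varepsilon'+O(\nu\varepsilon'^{L+1})$. Applying (6) at both points gives
$$h\circ\chi_0(s',h')=h'-\Lambda h'^{L+1}\bigl(1+s'+O(h'^{1/(m-1)})\bigr).$$
The error is analytic in $(s',h'^{1/(m-1)})$, so this formula can be differentiated. This proves (a).

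(b) Take a point $(x',z')$ with $z'=\tau^{-2L}$ and $y'$ near $1$. We seek successive preimages
$$p_1=(-\tau^{-2}\xi_1,\,-\tau^{2m-2}\zeta_1),\qquad p_2=(\xi_2,\,\pm\tau^{-1}\zeta_2).$$
A preimage satisfies $x^2-c=xx'$ and $z^2-c=zz'$. Multiply these equations by $\tau^4$ for $p_1$ and by $\tau^2$ for $p_2$. They become analytic in $\tau^{1/m}$, and at $\tau=0$ they read
$$\xi_1^2=\xi_1^{2m}\zeta_1^2=\zeta_1,\qquad \xi_1\xi_2=\xi_2^{2m}\zeta_2^2=\zeta_2^2.$$
The solution with all unknowns equal to $1$ is nondegenerate, so it continues analytically.

For the plus sign, seek a preimage $p_3$ of $p_2$ with $z=\zeta_3/\tau$ and $x=uy$, where $u=(\lambda\tau/\zeta_3)^{1/m}$. The equations are
$$\lambda^2y^{m-1}(y^m-1)=u(uy-\xi_2),\qquad \zeta_3-\tau^2c/\zeta_3=\zeta_2.$$
At $\tau=0$ they have the nondegenerate solution $y=\zeta_3=1$. Thus $h(p_3)=\kappa\tau^{2/m}(1+O(\tau^{1/m}))$, with an error analytic in $\tau^{1/m}$, while $h'=\kappa\tau^{4L/m}$ on $M$. This inverse branch gives the required links, and $P(p_2)\sim1/\tau$.

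(c) In the positive quadrant, take $M$. In the quadrant $x>0>z$, take the curve traced by $p_2$ with the minus sign and $y'=1$. On this curve $t_z<1$, because $p_1$ and $p_2$ both have $z<0$. In this quadrant $c$ increases with $x$, which gives the last assertion. The other two gates are the images of these under $\iota$. ∎

Both $g_1$ and $g_0^{-1}$ map $(0,\bar h)$ into itself, and their orbits tend to $0$.

**Lemma 2 (steering).** *Let $a(\lambda),b(\lambda)\in(0,\bar h)$ be analytic on an open interval. There are $j$, $n$ and a point $\lambda_*$ of the interval such that $g_0^n(g_1^j(a(\lambda)))-b(\lambda)$ is defined near $\lambda_*$ and changes sign there. The number $j$ can be taken arbitrarily large.*

*Proof.* Fix $\lambda_1<\lambda_2$ in the interval. Put $a_j=g_1^j(a)$, $b_n=g_0^{-n}(b)$ and $\omega_j=\Lambda^{1/L}a_j$. By Lemma 1,
$$\Lambda^{1/L}b_n\sim(Ln)^{-1/L},\qquad \omega_{j+1}=(\Lambda^{1/L}\kappa)^{1-2L}\omega_j^{2L}(1+o(1)).$$
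The quantity $\Lambda^{1/L}\kappa$ is a constant multiple of $\lambda^{2/(mL)}$. So the ratios $\theta_j=\omega_j(\lambda_1)/\omega_j(\lambda_2)$ satisfy $\theta_{j+1}=C\theta_j^{2L}(1+o(1))$ with $C\ne1$. In particular, they stay away from $1$ along a subsequence.

For large $j$ in this subsequence, choose $n$ so that $(Ln)^{-1/L}$ is closest to the geometric mean of $\omega_j(\lambda_1)$ and $\omega_j(\lambda_2)$. Then $a_j-b_n$ has opposite signs at $\lambda_1$ and $\lambda_2$. Being analytic, it changes sign at some $\lambda_*$. Now apply the increasing map $g_0^n$. ∎

The next lemma shows that every point with $x>0$ can be reached from $U$ in two independent ways.

**Lemma 3.** *There are analytic inverse branches $\Psi_1,\Psi_2:\{x>0\}\to U\cap\{|s|<2\}$ of iterates of $F$ with the following property. The positive functions $H_i=h\circ\Psi_i$ tend to $0$ at infinity and have everywhere linearly independent differentials.*

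*Proof.* Let $x'\ne0$ and $z'\in\mathbb R$. For $c>0$, let $x(c)$ be the root of $x^2-x'x=c$ whose sign is opposite to that of $x'$. Let $z(c)$ be the positive root of $z^2-z'z=c$.

Since $c=|x|(|x|+|x'|)$, we have $d\log|x|/d\log c>1/2$. Also, $z(c)$ increases. As $m\ge2$, the ratio $|P|/c$ increases from $0$ to $\infty$ with positive derivative. Consequently $P(P-\lambda)/c$ has positive derivative wherever it is positive, and it takes the value $1$ exactly once. This defines an analytic inverse branch $\psi$ of $F$ on $\{x'\ne0\}$.

Let $(x_j,z_j)$ be the $j$th image under $\psi$ of a point with $x>0$. For $j\ge1$, the $z_j$ are positive and increasing. For even $j\ge2$ we have $x_j>0$ and $c_j>x_j^2$. Hence $P_j>\lambda$ and
$$z_j-z_{j-1}=c_j/z_j>\lambda^{2/m}z_j^{-1-2/m}.$$
So $z_j\to\infty$, uniformly in the starting point.

For $j\ge2$ we have $c_j<z_j^2$. Hence $|P_j|<z_j+\lambda$, and eventually $|x_j|\le2$. For large even $j$ this gives $c_j\le4x_j$, and so
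$$0<P_j-\lambda\le4x_j/P_j\le4\lambda^{1/m-1}z_j^{-1/m}.$$
Thus, for a large even $j$, the map $\Psi_1=\psi^j$ takes values in $U\cap\{|s|<\frac12\}$. Put $\Psi_2=\chi_0\circ\Psi_1$.

The differentials are independent by Lemma 1(a). Since $F^j$ is bounded on bounded sets, $\Psi_1(p)\to\infty$ as $p\to\infty$. Within $U$ this means $h\to0$, so $H_1$ and $H_2$ tend to $0$. ∎

**Curves that accumulate on $M$.** Let $s=\sigma_0(h)$ be the curve of starting points $\alpha(0,h)$ of the links in Lemma 1(b). It misses $M$ because $g_1(h)\neq h$. Put $\sigma_n(h)=\phi_n(\sigma_0(h),h)$. Each curve $M_n=\{s=\sigma_n(h)\}$ is sent into $M$ by an iterate that is a local diffeomorphism.

Let $\mu(h)=\phi_s(0,h)$. By (7), $\mu<0$ and $\mu'\ne0$. The quotient $\sigma_n/\mu^n$ equals $\sigma_0$ times a product of nonzero factors $1+O(2^{-i})$. Near any $h\in(0,\bar h)$, it therefore converges on a complex neighborhood to a nonvanishing function. So $\sigma_n$ alternates in sign, is exponentially small, and satisfies locally
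$$|\sigma_n'|\asymp n|\sigma_n|,\qquad|\sigma_n''|=O(n^2|\sigma_n|). \tag{9}$$

## C Proof of Theorem 1: three special excursions

We find the excursions near the boundary of a set of escaping points. Define
$$V=\{c>\max(x^2,z^2)\},\qquad E=\{p:F^n(p)\in V\text{ for all }n\ge0\},\qquad D=\{|x|=|z|\}.$$
The closure $\bar V$ misses the coordinate axes, and $F$ maps $\partial V$ into the axes. Replacing $V$ by $\bar V$ therefore does not change $E$, and $E$ is closed.

On $V$, the map $F$ reverses the signs of both coordinates. There $k>1$ and $mt_x>1+t_x$, so $\Delta<0$ by (3). On $\bar V$,
$$|z'|-|x'|=-(1+c/|xz|)\,(|z|-|x|),\qquad 1+c/|xz|\ge2. \tag{10}$$

Let $E_0=\{t_x>3,\ t_z>3,\ |P|>2\lambda\}$. On this open set, $|P'/P|=(t_x-1)^m(t_z-1)>2$ and $c'/c\ge|P'/P|^2/3$. It follows that $t_x$ and $t_z$ increase. Thus $E_0$ is forward invariant, lies in $E$, and contains no periodic point.

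**Lemma 4.** *Every $q\in\partial E\cap D$ satisfies $F^2(q)=q$, and the positive quadrant contains at most one such point. At that point, at least one of $H_1,H_2$ fails to have a local maximum on $E$.*

*Proof.* On each ray of $D$, the set $V$ is a half-line and $t_x=t_z=:t>1$ there. The derivative of $|x'|$ with respect to $|x|$ is $Lkt-1-t>1$. So $F^2$ is increasing and expanding on the half-line of points that stay in $V$ for two steps, and it has at most one fixed point there. Any other point of $E$ on the ray has increments of constant sign and growing size. It must tend to infinity and enter $E_0$, so it is interior to $E$. This proves the first assertion.

Let $q$ lie in the positive quadrant. By (10), the eigenvalues of $DF^2(q)$ are $\rho_1=\prod(Lkt-1-t)$, along $D$, and $\rho_2=\prod(1+t)$. The products run over $q$ and $F(q)$. We have $k>2$ at $q$ and $k>1$ at $F(q)$. Since $(5t-1)/(1+t)>2$ and $(2t-1)/(1+t)>1/2$ for $t>1$, it follows that $\rho_1>\rho_2>1$.

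Use eigencoordinates $(a,b)$ centered at $q$, with $b$ increasing outward along $D$. Since $D$ is invariant, $F^2$ has the form
$$a'=a\,(\rho_2+O(|a|+|b|)),\qquad b'=\rho_1b+O(a^2+b^2).$$
Fix $C>0$. In a small cone $\{|a|\le Cb,\ 0<b\le b_0\}$, the coordinate $b$ grows and $|a|/b$ shrinks, both geometrically. As $u\downarrow0$, the orbits of $(\pm Cu,u)$ therefore come arbitrarily close to the segment $\{a=0,\ b_0\le b\le2\rho_1b_0\}$ without leaving $V$. This segment is interior to $E$, so $(\pm Cu,u)\in E$ for small $u$.

If a smooth function $H$ has a local maximum on $E$ at $q$, then $\pm CH_a+H_b\le0$ for every $C$. Hence $H_a(q)=0$. By Lemma 3, this cannot hold for both $H_1$ and $H_2$. ∎

A *fold* is an iterate $(s,h)\mapsto(X,Z)$, written in the coordinates of $U$, together with a point with $|s|<2$ at which
$$X=X_s=0,\qquad X_{ss}\neq0,\qquad X_h\ne0.$$
By the implicit function theorem, this point continues analytically in $\lambda$.

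**Lemma 5.** *A fold exists for every $\lambda$.*

*Proof.* Choose $H\in\{H_1,H_2\}$ as in Lemma 4, or arbitrarily if there is no such point $q$. The part of $E$ in the positive quadrant is closed and nonempty, so $H$ attains its maximum $H_{\max}$ there on a compact set. Since $dH\ne0$, this set lies in $\partial E$, and by the choice of $H$ it misses $D$.

Choose a side of $D$ that contains maximizers. Enclose all the maximizers on that side in a bounded open set $W$ whose closure lies in $V$, in the same quadrant and on the same side. Then $H<H_{\max}$ on $E\cap\partial W$.

Consider the points $p\in\bar W$ with $p,\dots,F^{j-1}(p)\in\bar V$. For large $j$ of the appropriate parity, (10) shows that their images $F^j(p)$ lie in one closed quadrant and have $|z|>z_0+1$. Let $W_j$ be the compact set of those $p$ whose image also satisfies $|x|\ge v(z)$. For $p\in W_j$, the points $p,\dots,F^{j-1}(p)$ lie in $V$, because their images miss the axes.

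The set $W_j$ contains $E\cap\bar W$, and all limit points of the sets $W_j$ lie in $E$. So for large $j$, the maximizers of $H$ on $W_j$ lie in $W$. Since $dH\neq0$, the local diffeomorphism $F^j$ sends them to the gate.

One of them is a strict local maximum of $H$ along the preimage of the gate. Otherwise, by analyticity, their images would form a nonempty compact open subset of the gate. This is impossible, because the gate is connected and unbounded.

Transport $H$ by the local diffeomorphism that takes this maximizer to a point $(0,h_*)\in M$. Then $K(h)=H(0,h)$ has a strict local maximum at $h_*$, and $H_s(0,h_*)\ne0$. The functions $K_n(h)=H(\sigma_n(h),h)$ have local maxima $h_n\to h_*$.

By (9), the equation $K_n'(h_n)=0$ implies $|K'(h_n)|\asymp n|\sigma_n(h_n)|$. As $K$ is analytic and nonconstant, $h_n-h_*$ is nonzero and exponentially small, and
$$|K''(h_n)|\asymp\frac{n|\sigma_n(h_n)|}{|h_n-h_*|}.$$
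This dominates $K_n''-K''=O(n^2|\sigma_n|)$. So the maximum along $M_n$ is nondegenerate for large $n$.

Finally, compose the iterate inverse to $\Psi_i$, the iterate used above, and the iterate that sends $M_n$ into $M$. The result is a local diffeomorphism $(X,Z)$ for which $h$ has a nondegenerate maximum along $\{X=0\}$. This is a fold. ∎

A *$\Delta$-crossing* is a link together with an analytic function $\Gamma(s',h,\lambda)$ such that

- $\Gamma=0$ and $\Gamma_h\neq0$ at the base point, and
- whenever $\Gamma=0$, the orbit segment of the link contains a zero of $\Delta$.

A *$\Theta$-crossing* is defined in the same way. The equation $\Gamma(0,h,\lambda)=0$ defines an analytic function $h=h_\Gamma(\lambda)$, so crossings persist for nearby $\lambda$.

**Lemma 6.** *Both kinds of crossing exist for all but countably many $\lambda$.*

*Proof.* Let $\mathcal Z=\{\Delta=0\}$ and $i=1$, or let $\mathcal Z=\{\Theta=0\}$ and $i=2$.

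*Step 1: some path in $\mathcal Z$ has an image under $F^i$ that starts in $E$ and ends outside $E$.* Suppose that $x>0$, $z\to\infty$, and $P$ tends to a positive limit different from $\lambda$. Then $|x'|\asymp z^{1/m}$, $z'\sim z$ and $|P'|\asymp z^2$. Hence eventually
$$F(x,z)\in E_0. \tag{11}$$

The set $\{\Theta=0\}$ contains the arc $x=\sqrt{P(\lambda-P)}$, $z=P/x^m$, $0<P<\lambda$. On this arc
$$P'=2^m\bigl(1+P^{m-1}(\lambda-P)^L\bigr)P.$$
As $P\to\lambda$, we have $z'\to\infty$ and $P'\to2^m\lambda$, so the second image lies in $E_0$ by (11). At some other point of the arc $P'=\lambda$, and there the second image is outside $V$.

For $\Delta$, consider the closed topological disc $\Omega=\{0\le x,z\le B,\ P\le\lambda\}$ with $B$ large, and use (4). On the top side $z=B$, we have $\Delta>0$ at $x=0$ and $\Delta<0$ at $P=\lambda$. At the zeros on this side, $J\to0$ as $B\to\infty$. This forces $P>\frac{m-1}{2m-1}\lambda$. Hence $x^{m-2}z=P/x^2\to\infty$, and therefore $P\to\frac{m-1}{2m-1}\lambda$. By (11), these zeros map into $E_0$.

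All other zeros on $\partial\Omega$ map outside $V$:

- On $x=B$ there are no zeros, since $J\to1$.
- Points with $x=0$ or $P=\lambda$ are fixed and have $c=0$.
- A zero with $z=0$ has $x<1$, so $P'=\lambda x^{2m}\in[0,\lambda]$.

The zero set separates the two top corners of $\Omega$. A closed set that separates two points of a disc has a component that separates them. This component meets both the top side and the rest of the boundary. It is semialgebraic, so it contains the required path. By Puiseux parametrization, we may take the path to consist of finitely many closed analytic arcs.

In either case, let $p$ be the last point of the path for which $q=F^i(p)$ lies in $E$. Then $q\in\partial E$, and $p$ satisfies $x,z>0$ and $0<P<\lambda$.

*Step 2: $q\notin D$ for all but countably many $\lambda$.* Use the variables $a=-t_x>0$, $b=-t_z>0$ and $r=P/\lambda\in(0,1)$. They determine $(p,\lambda)$ analytically, because $\lambda^{2m}=a^mb\,r^{1-m}(1-r)^{-L}$. Also, $k=(1-2r)/(1-r)$ maps $(0,1)$ bijectively onto $(-\infty,1)$. With
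$$A=(1+a)^m(1+b),\qquad\gamma=\frac{A(Ar-1)}{1-r}\in(-A,\infty),$$
one step gives
$$r'=Ar,\qquad t_x'=\frac{\gamma a}{(1+a)^2},\qquad t_z'=\frac{\gamma b}{(1+b)^2}.$$
Each step multiplies $z^2-x^2$ by $1-t_xt_z$. Together with (3), this shows that $q\in D$ only if $(p,\lambda)$ lies on one of five connected analytic curves:

1. $a=b=1$, with $0<r<1$.
2. $b=a$ and $k=(a-1)/(La)$, with $a>0$.
3. $b=1/a$ and $k=(a-1)/(ma-1)$, with $a>1/m$.
4. $a=1$ and $\gamma=2(1+b)/\sqrt b$, with $b>0$.
5. $a=1$ and $\gamma=-2(1+b)/\sqrt b$, with $b>4^{1-m}$.

Curves 1–3 arise for $\Delta$. Curves 1, 4 and 5 arise for $\Theta$.

Each curve has an end near which $q\in E_0$. On curve 1 let $r\to1$, and on curves 2 and 3 let $a\to\infty$. Then eventually $r'>2$, and $t_x'=t_z'\to\infty$. On curves 4 and 5 let $b\to\infty$. Since $r=(\gamma+A)/(\gamma+A^2)$, we get $r'\to1$, $|t_x'|\to\infty$ and $t_z'\to0$. Therefore $|r''|\sim|t_x'|^m$, and
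$$t_z''=t_x''=\frac{r''(r''-1)}{r'(r'-1)}\cdot\frac{t_x'}{(1-t_x')^2}\to\infty.$$

Since $E_0$ has no periodic points, the analytic condition $F^2(q)=q$ holds at only countably many points of each curve. Lemma 4 completes this step.

We also discard the finitely many $\lambda$ at which the squarefree part of $\Delta$ or $\Theta$ fails to remain squarefree as a polynomial in $(x,z)$. Then $\mathcal Z$ has only finitely many singular points.

*Step 3: the path reaches a gate.* Take a short piece of the image path that starts at $q$, lies in $V$ and misses $D$. Its other points are not in $E$. For large $j$, cut it at the first point for which one of the images under $F^0,\dots,F^{j-1}$ lies on $\partial V$. This must be the image under $F^{j-1}$, because $F(\partial V)$ misses $\bar V$.

Thus $F^j$ sends the shortened piece to a path in one closed quadrant that runs from $V$ to an axis. By (10), for large $j$ of the appropriate parity, $|z|-|x|>z_0$ all along it. It therefore ends on $x=0$ and crosses the gate.

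At its first meeting with the gate, we obtain an analytic arc $p(u)\in\mathcal Z$, $u\ge0$, and an iterate $T$ with $T(p(u))=(X(u),Z(u))\in U$. Here $X(0)=0$, and $X(u)\ne0$ for small $u>0$.

*Step 4: transversality.* For large $n$ of the appropriate parity, the equation $X(u)=\sigma_n(Z(u))$ has an exponentially small root $u_n>0$. At this root, the logarithmic derivative of the left side is at least $1/(2u_n)$, while that of the right side is $O(n)$ by (9). So the root is simple. Choose $n$ so that $p(u_n)$ is also a nonsingular point of $\mathcal Z$.

Follow $T$ by the iterate that sends $M_n$ into $M$. The final $s$-coordinate vanishes at $p(u_n)$ and has nonzero differential there. Its zero curve is transverse to $\mathcal Z$. By Lemma 3, one of $H_1,H_2$ has nonzero derivative along this curve. Starting from the corresponding inverse branch therefore gives a link. Let $\Gamma$ be the squarefree defining polynomial of $\mathcal Z$, evaluated at the point of the link's orbit segment that is near $p(u_n)$. Transversality gives $\Gamma_h\ne0$. ∎

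## D Proof of Theorem 1 and its corollaries: closing the orbits

Unless stated otherwise, convergence of links means uniform convergence of $(\alpha,\beta)$ on a fixed complex neighborhood of $\{|s'|\le2\}\times\{(h_*,\lambda_*)\}$. Derivatives then converge as well. A *wait* of length $n$ is an orbit segment from $\chi^n(p)$ to $p$. It preserves $h$, and all but boundedly many of its points are close to $M$.

**Lemma 7 (concatenation).** *Take links with transitions $g^{(1)},\dots,g^{(r)}$, each based at the image of the previous base point. Join them with waits of length $n$ before, between and after them. For large $n$ the result is a link, and it converges to $(0,\,g^{(r)}\circ\dots\circ g^{(1)})$ as $n\to\infty$.*

*The same holds if one link is replaced by a sequence that converges on a complex neighborhood of its base point. Both indices then tend to infinity, at arbitrary rates, and the limiting transition is used.*

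*Proof.* Given $h_1=h$ and $s_{r+1}=s'$, we must solve
$$(s_i,h_{i+1})=(\alpha_i,\beta_i)\bigl(\phi_n(s_{i+1},h_{i+1}),\,h_i\bigr),\qquad1\le i\le r.$$
Since $\phi_n\to0$, these equations converge, with their derivatives, to the triangular system $s_i=\alpha_i(0,h_i)$, $h_{i+1}=g^{(i)}(h_i)$. Its solution is nondegenerate, so the implicit function theorem applies uniformly. The new link is $(\phi_n(s_1,h_1),\,h_{r+1})$. ∎

A *trap* is a link for which $(s',h)\mapsto(\alpha,\beta)$ maps a complex bidisc $\{|s'|\le1,\ |h-h_*|\le\rho\}$ holomorphically into itself, with Lipschitz constant $1/2$ in the maximum norm. We require this for all $\lambda$ in a complex neighborhood of some interval.

For real $\lambda$, the fixed point of this contraction is real and is a fixed point of the link's iterate. It need not be attracting, since the contraction runs $s$ backward in time. Write $\bar\Delta$ and $\bar\Theta$ for the products of $|\Delta|$ and $|\Theta|$ along its orbit segment.

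**Lemma 8 (closing a crossing).** *Take a crossing with transition $g$, and links $\ell_j\to(0,G(h,\lambda))$ based at $(g(h_\Gamma(\lambda_*)),\lambda_*)$. Suppose that $G(g(h_\Gamma))-h_\Gamma$ changes sign at $\lambda_*$, and that $\partial_h(G\circ g)=0$ at $(h_\Gamma(\lambda_*),\lambda_*)$.*

*Then a fixed wait, followed by the crossing and by $\ell_j$, is a trap for large $j$. Its periodic orbit satisfies $\Gamma=0$ at some parameters $\lambda_j\to\lambda_*$.*

*Proof.* Include the wait in the crossing $(\alpha,\beta)$, and make it long enough that $\alpha(0,h)$ and its derivative are small. By the implicit function theorem, the composite links converge to $(\alpha(0,h),G(g(h)))$. The $s$-coordinate at the junction of the two links tends to $0$.

Take a small bidisc centered at $(0,h_\Gamma(\lambda_*))$. For $\lambda$ near $\lambda_*$, the limit maps it into its interior with Lipschitz constant $1/4$. So the composites are traps for large $j$.

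Let $\hat h(\lambda)$ be the fixed point of the contraction $G\circ g$. The difference $\hat h-h_\Gamma$ has the same sign as $G(g(h_\Gamma))-h_\Gamma$. Hence $\Gamma(0,\hat h(\lambda),\lambda)$ changes sign at $\lambda_*$. The value of $\Gamma$ on the periodic orbit of the $j$th trap converges uniformly to this function. The intermediate value theorem gives $\lambda_j$. ∎

**Lemma 9 (passing through a trap).** *Suppose a trap has $\bar\Delta<1$ on an open interval, and let $a(\lambda),b(\lambda)\in(0,\bar h)$ be analytic there. Then there are a point $\lambda_*$ of the interval and links $\ell_j$ based at $(a(\lambda_*),\lambda_*)$ with the following properties.*

*(a) The links converge to $(0,\tilde b(\lambda))$, and $\tilde b-b$ changes sign at $\lambda_*$.*

*(b) The product of $|\Delta|$ along $\ell_j$ tends to $0$, uniformly for real arguments. The same holds for $|\Theta|$ if $\bar\Theta<1$.*

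*(c) The length of $\ell_j$ tends to infinity. Up to a vanishing fraction of its steps, $\ell_j$ consists of rounds arbitrarily close to the periodic orbit of the trap.*

*Proof.* A sequence of $N$ rounds of the trap is a solution of
$$(s_i,h_{i+1})=(\alpha,\beta)(s_{i+1},h_i),\qquad0\le i<N,$$
with $h_0$ and $s_N$ prescribed. This is a contraction on a product of bidiscs, so it has a unique solution, which depends holomorphically on the data.

The difference of two solutions at position $i$ is at most half the larger of the differences at the neighboring positions. The influence of each end therefore decays geometrically. As $N\to\infty$, the pair $(s_0,h_N)$ converges uniformly to a pair of the form $(\alpha_\infty(h_0),\beta_\infty(s_N))$. Moreover, round $i$ is within $O(2^{-i}+2^{-(N-i)})$ of the periodic orbit.

By Lemma 2, on some subinterval a chain of links carries $a$ into $(h_*-\rho,h_*+\rho)$. Within this subinterval, apply Lemma 2 again to steer $\beta_\infty(0,\lambda)$ to $b$. This gives $\lambda_*$ and a second chain. Let $\tilde b$ be the image of $\beta_\infty(0,\lambda)$ under that chain.

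Join the first chain, the $N$ rounds and the second chain by Lemma 7, with waits of length $j$. This gives (a) for any $N=N(j)\to\infty$.

For fixed $j$, the steps outside the trap contribute a bounded factor to the product of $|\Delta|$. All but boundedly many rounds contribute a factor below a constant less than $1$. The same applies to $|\Theta|$ if $\bar\Theta<1$. Choosing $N(j)$ large enough gives (b) and (c). ∎

**Proof of Theorem 1.** Stable oscillations persist under small changes of $\lambda$, and both properties in the theorem are strict inequalities. So the set of parameters in question is open, and it remains to prove that it is dense.

Take any open interval. By Lemmas 5 and 6, we can shrink it so that a $\Delta$-crossing, a $\Theta$-crossing and a fold exist throughout it.

*First orbit.* Let $g$ be the transition of the $\Delta$-crossing. By (8), $g'(h_\Gamma)=0$. Steer $g(h_\Gamma)$ to $h_\Gamma$ by Lemma 2, and join the resulting links by Lemma 7. Lemma 8 gives a parameter and a trap with $\bar\Delta=0$. Restrict to an interval on which $\bar\Delta<1$.

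We can arrange that this orbit has the two properties in the theorem. The first follows from Lemma 1(b) if $j$ is large in Lemma 2. The second follows if the waits are then made long enough. The rescaling of the cost is harmless, because it is bounded above and below on a compact interval of parameters. We shrink the interval so that both properties hold throughout it.

*Second orbit.* Now let $g$ and $h_\Gamma$ belong to the $\Theta$-crossing. Apply Lemma 9 to the first trap, with $a=g(h_\Gamma)$ and $b=h_\Gamma$. The limit $G=\tilde b$ does not depend on $h$, so Lemma 8 applies. For large $j$ it gives a parameter and a trap with $\bar\Theta=0$, and Lemma 9(b) gives $\bar\Delta<1$. By Lemma 9(c), this orbit inherits the two properties. Restrict to an interval on which these properties hold and both products are less than $1$.

*Third orbit.* Let $(X,Z)$ be the fold, with fold point $(s_F(\lambda),h_F(\lambda))$. Apply Lemma 9 to the second trap, with $a=Z(s_F,h_F)$ and $b=h_F$. Write $\ell_j=(\alpha_j,\beta_j)$. A point is fixed by the fold followed by $\ell_j$ if
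$$\Phi_1:=X(s,h)-\alpha_j(s,Z(s,h))=0,\qquad\Phi_2:=h-\beta_j(s,Z(s,h))=0.$$
Since $\partial_h\Phi_2\to1$, the second equation can be solved for $h$. The first then becomes a scalar equation $e_j(s,\lambda)=0$, where
$$e_j(s,\lambda)\to X(s,\tilde b(\lambda),\lambda)$$
together with all derivatives.

The limit has a nondegenerate critical point in $s$. Its critical value changes sign at $\lambda_*$, because $X_h\ne0$ and $\tilde b-h_F$ changes sign. Fix a large $j$. The critical value of $e_j$ is analytic and changes sign at some nearby $\lambda_j$. On one side of $\lambda_j$, the function $e_j$ has two simple zeros. They merge as $\lambda\to\lambda_j$, and $\partial_se_j$ has opposite signs at them.

Let $\mathcal A$ be the Jacobian of the return map $(s,h)\mapsto(s',h')$ at one of these fixed points. The return map is determined by $X=\alpha_j(s',Z)$ and $h'=\beta_j(s',Z)$. Therefore
$$d\Phi_1=\partial_{s'}\alpha_j\,(ds'-ds),\qquad d\Phi_2=\partial_{s'}\beta_j\,(ds'-ds)-(dh'-dh).$$
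Taking determinants gives
$$\det(I-\mathcal A)=-\frac{\partial_h\Phi_2}{\partial_{s'}\alpha_j}\;\partial_se_j.$$
The factor in front of $\partial_se_j$ is continuous and nonzero by (8). So for $\lambda$ close enough to $\lambda_j$, one of the two fixed points satisfies
$$0<1-\operatorname{tr}\mathcal A+\det\mathcal A<1.$$
At a fixed point, $|\det\mathcal A|$ is the product of $|\Delta|$ along the orbit segment. This is less than $1/2$ by Lemma 9(b). Hence $1+\operatorname{tr}\mathcal A+\det\mathcal A>0$ as well. These inequalities place both eigenvalues of $\mathcal A$ inside the unit circle.

The product of $|\Theta|$ is also less than $1$ by Lemma 9(b), so the remaining $L-2$ directions contract. By Lemma 9(c), the orbit inherits both properties in the theorem. In particular, the cost is not constant on it, so it is a stable oscillation. Its parameter lies in the interval we started with. ∎

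**Proof of Corollary 1.** Intersect the sets given by Theorem 1 for $\eta=1/2,1/3,\dots$. For a step size in the intersection, the cost is unbounded on the union of the stable oscillations. Each oscillation is a finite set, so there are infinitely many of them. Each has a nonempty open basin. ∎

**Proof of Corollary 2.** The dynamics is a product of systems of the form (1), one for each diagonal entry. Intersect their residual sets. A choice of one periodic point on a stable oscillation in each factor gives a stable oscillation of the product. ∎
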